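# Solving Degenerate Infinite Dimensional Inequalities under an Error Bound: Quadratic Convergence and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An implementable algorithm is given for smooth, possibly nonconvex, semi-infinite inequalities in $n$ unknowns. We assume a local error bound, the absence of infeasible stationary points, and boundedness of the trial points. No nondegeneracy of maximizers, independence of gradients or strict feasibility is required.

For constraints indexed by intervals, the violation falls below $\varepsilon$ after about $n\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ approximate maximizations over the index set, up to a factor as close to 1 as desired. The constant $n$ is optimal for deterministic methods that make at most exponentially many point evaluations in the number of maximizations. For analytic data, $O(\ln\ln(1/\varepsilon))$ maximizations suffice, and a bounded number of them eventually squares the error.

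## 1. Introduction

Design specifications that must hold over a range of times, frequencies or tolerances lead to the problem of finding $z\in\mathbb R^n$ such that

$$\phi(z,\alpha)\le 0\quad\text{for all }\alpha\in A, \tag{1}$$

where $A$ is a compact metric space. We write

$$\psi(z)\triangleq\max\{\phi(z,\alpha)\mid\alpha\in A\},\qquad F\triangleq\{z\mid\psi(z)\le0\}. \tag{2}$$

Finitely many ordinary and interval-indexed constraints are covered by taking $A$ to be a disjoint union of points and compact intervals. We call this the *interval case*.

For the interval case, Mayne and Polak [1, Theorem 4.2] gave an implementable algorithm whose bounded sequences converge quadratically. They assume $C^3$ data, finitely many nearly active local maximizers of $\phi(z,\cdot)$, nondegeneracy of these maximizers on the boundary of $F$, and linear independence of the corresponding gradients. Each Newton step needs a search of $A$, but only a few gradients and a small subproblem. We keep these features and measure cost by the number of searches.

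Newton, Gauss–Newton and prox-linear methods that linearize every constraint need less regularity [2,3,4]. Their subproblems, however, are semi-infinite, or as large as the mesh after discretization. Under conditions of Mangasarian–Fromovitz type, finite termination is possible [5,6]. Seidel and Küfer [7] obtain a quadratic rate for semi-infinite optimization with one maximization per constraint per iteration, again assuming nondegenerate maximizers and a constraint qualification.

The closest results use accumulated linearizations. Pang obtains multi-step superlinear convergence for regular intersections of convex sets [8], and treats nonconvex sets under a transversality condition [9]. Charisopoulos and Davis [10] obtain superlinear convergence for sharp functions, with about $n$ subgradients per step. They require an isolated solution or a condition called (b)-regularity along the solution set, which fails already for one linear inequality. Gebken and Ulbrich [11] treat isolated minimizers and bound the work per step for finite maxima.

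We replace the regularity hypotheses of [1] by an error bound and the absence of infeasible stationary points. For bounded runs of a single algorithm, which uses no constants of the problem, we prove the following.

- The iterates converge to a feasible point, and a computable test selects quadratically convergent iterates.
- In the interval case with $C^2$ data, violation $\varepsilon$ is reached, for small $\varepsilon$, within $(1+25/p)\,n\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ searches. Here $p\ge5$ is a parameter of the algorithm. For arbitrary $A$, the bound holds with $n^2$ in place of $n$.
- For analytic data, a bounded number of searches eventually squares the error. The total is $O(\ln\ln(1/\varepsilon))$, with a constant independent of the solution approached.
- Under the hypotheses of [1], a feasible point is reached after finitely many steps.

We also prove a lower bound which shows that the constant $n$ cannot be reduced, even for $C^\infty$ data.

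An example covered by these results is

$$\pm\big(z^3-(z^1)^2\big)\le0,\qquad z^2+z^1\alpha-\alpha^4\le0\quad(|\alpha|\le1),$$

where superscripts on $z$ denote coordinates. Its feasible set is a curved surface with an edge. There is no strictly feasible point, the maximizer at $z=0$ is degenerate, and (b)-regularity fails.

Several ingredients are borrowed. Treating linearizations as equations comes from [10], and measuring them against the eventual limit of the iterates appears in [8]. The determinant estimate in §2 is the one used to bound the eluder dimension of linear functions [13]. A $\ln/\ln\ln$ rate occurs in Radzik's analysis of Newton's method in one variable [12]. Other debts are noted where they arise.

The local algorithm is described in §2 and stabilized in §3. An implementable version is given in §4, and the lower bound in §5.

## 2. A Local Algorithm

Let $\nabla\phi$ denote the gradient with respect to $z$, and put

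$$\Gamma(z)\triangleq\operatorname{co}\{\nabla\phi(z,\alpha)\mid\phi(z,\alpha)=\psi(z)\}.$$

The algorithms have access to the constraints only through *calls*. A call at $y$ with tolerance $\eta>0$ selects an $\alpha\in A$ such that

$$\phi(y,\alpha)\ge\psi(y)-K\eta, \tag{3}$$

and returns $f=\phi(y,\alpha)$ and $g=\nabla\phi(y,\alpha)$. The number $K\ge0$ is uniform for $y$ in bounded sets and is unknown to the algorithm. Exact maximization corresponds to $K=0$.

Fix an integer $p\ge5$. The following algorithm starts from a point $\bar z$ whose violation is at most of order $\bar e$. It tries to reduce this estimate by the factor $t^{p^2}$. We call $t$ the *level*.

**Algorithm 1.**

*Data:* $\bar z\in\mathbb R^n$, $\bar e\in(0,1]$, $t\ge2$.

*Step 0:* Set $z=y_1=\bar z$, $e=\bar e$, $k=1$, $e'=\bar e\,t^{-p^2}$, $\eta=e't^{-p-1}$.

*Step 1:* Call at $y_k$ with tolerance $\eta$, obtaining $\alpha_k,f_k,g_k$. If $f_k\le e'$, return $(y_k,e')$ and report *success*.

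*Step 2:* If $f_k\le e/2$, set $z=y_k$ and $e=f_k$. In either case set $\sigma_k=e$ and $\ell_k(y)=f_k+\langle g_k,y-y_k\rangle$.

*Step 3:* Consider the linear inequalities

$$\|y-z\|_\infty\le te,\qquad |\ell_j(y)|\le t^{-p}\sigma_j,\quad j=1,\dots,k. \tag{4}$$

If they have no solution, or if $k=3np$, return $(z,e)$ and report *failure*. Otherwise let $y_{k+1}$ be any solution, increase $k$ by one and go to Step 1. □

We use two assumptions.

**Assumption 1.** The functions $\phi$ and $\nabla\phi$ are continuous, and $\nabla\phi(\cdot,\alpha)$ is Lipschitz on bounded sets, uniformly in $\alpha$.

**Assumption 2.** For each bounded set there is a $\mu>0$ such that $\operatorname{dist}(0,\Gamma(z))\ge\mu$ at all infeasible points $z$ of that set.

On a closed ball $\Omega$, let $L\ge1$ bound $\|\nabla\phi\|$ and let $M\ge1$ be a Lipschitz constant for $\nabla\phi(\cdot,\alpha)$. Then

$$|\phi(y,\alpha)-\phi(x,\alpha)-\langle\nabla\phi(x,\alpha),y-x\rangle|\le \tfrac M2\|y-x\|^2,\qquad x,y\in\Omega. \tag{5}$$

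Assumption 2 holds if $0\notin\Gamma(z)$ for all $z\notin F$ and each point of $F$ has a neighborhood in which

$$\max\{\psi(z),0\}\ge c\operatorname{dist}(z,F)\quad\text{for some }c>0. \tag{6}$$

To see this, let $z$ be an infeasible point of such a neighborhood, let $x$ be a nearest feasible point, and put $d=\|z-x\|$. By (5), every $g\in\Gamma(z)$ satisfies $\langle g,z-x\rangle\ge\psi(z)-Md^2/2$. Hence $\|g\|\ge c-Md/2$. Away from $F$, compactness and upper semicontinuity of $\Gamma$ give the bound. Upper semicontinuity also shows that the linear independence hypothesis of [1] implies Assumption 2.

A *constant*, usually denoted by $C$, depends only on the problem, $\Omega$, $K$ and $p$. Let $D\ge1$ be such that, for all $x\in\Omega$ and $\delta\in(0,1)$, the set $\{\nabla\phi(x,\alpha)\mid\alpha\in A\}$ contains at most $C\delta^{-D}$ points at mutual distances greater than $\delta$. One may always take $D=n$. If $A\subset\mathbb R^d$ and $\nabla\phi$ is Lipschitz in $\alpha$, uniformly on $\Omega$, one may take $D=d$.

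We call the problem *analytic* if $A$ is a compact subanalytic subset of $\mathbb R^d$, such as a finite union of boxes, and $\phi$ is real analytic near $\mathbb R^n\times A$.

For $x\in F\cap\Omega$, write $s(\alpha)=-\phi(x,\alpha)\ge0$ for the slack, and $a(\alpha)=\nabla\phi(x,\alpha)$. The *growth condition* holds at $x$ if, for some $c,\theta>0$,

$$\operatorname{dist}\big(a(\alpha),\{a(\alpha')\mid s(\alpha')=0\}\big)\le c\,s(\alpha)^\theta\quad\text{for all }\alpha\in A. \tag{7}$$

When $\psi(x)=0$, this holds with $\theta=1/2$ for $C^2$ data with nondegenerate maximizers. It also holds, with some $\theta$, for every analytic problem (Proposition A1).

Let $0<\delta\le1/4$. Call $\alpha$ *$\delta$-exposed at $x$* if $s(\alpha)>0$ and

$$s(\alpha')\ge s(\alpha)/2\quad\text{whenever }\|a(\alpha')-a(\alpha)\|\le\delta .$$

Let $S(x,\delta)$ be the set of slacks of $\delta$-exposed indices. A *chain* is a sequence $s_1,s_2,\dots$ in $S(x,\delta)$ with $s_{k+1}\le\delta s_k$. Let $\nu(x,\delta)$ be the greatest length of a chain. This quantity will bound the number of failures of Algorithm 1 at a given level.

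**Lemma 2.1.** Under Assumption 1, for $x\in F\cap\Omega$ and $0<\delta\le1/4$:

(i) $\nu(x,\delta)\le C\delta^{-D}$.

(ii) If (7) holds, every element of $S(x,\delta)$ exceeds $(\delta/c)^{1/\theta}$.

(iii) If the problem is analytic, $\nu(x,\delta)\le C$.

*Proof.* Let $\alpha_1,\alpha_2,\dots$ be exposed indices giving a chain. For $k<l$ we have $s(\alpha_l)<s(\alpha_k)/2$, so $\|a(\alpha_l)-a(\alpha_k)\|>\delta$. This proves (i). For an exposed $\alpha$, the left side of (7) exceeds $\delta$, which proves (ii). Part (iii) is deduced from (i) in Proposition A1. □

**Theorem 2.1.** Under Assumption 1 there is a constant $T$ with the following property. Suppose that $t\ge T$ and that all calls of Algorithm 1 are made in $\Omega$. Let $(z,e)$ be the output, and write $e=\bar e\,t^{-G}$.

(i) The number of calls is at most $1+n(p+2+G)/(p-1)$, which is less than $3np$.

(ii) Suppose that the algorithm fails, that $\bar e\le t^{-p-3}$, and that $x\in F\cap\Omega$ satisfies $\|x-z\|_\infty\le te$. Then $S(x,t^{-p-2})$ meets the interval $[\bar e\,t^{-p^2-p-1},\ \bar e\,t^2]$.

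*Proof.* A change of center in Step 2 moves $z$ by at most $te$ in the maximum norm, and at least halves $e$. Summing a geometric series, every point $y$ of the box in (4), at stage $k$ or later, satisfies

$$\|y-y_k\|\le3\sqrt n\,t\sigma_k. \tag{8}$$

This holds for all $t\ge2$. We also have $e'\le\sigma_k\le\bar e$ and $f_k\ge\sigma_k/2$.

(i) Suppose that there are $m+1$ calls, with $1\le m<3np$. For $k\le m$ put $u_k=y_k-y_{m+1}$ and $h_k=t^pg_k/\sigma_k$. Define

$$Q_k=(3\sqrt n\,t\bar e)^{-2}I+\sum_{j<k}h_jh_j^T,\qquad k\le m+1.$$

For $j<k$, both $y_k$ and $y_{m+1}$ satisfy the $j$th inequality in (4), so $|\langle h_j,u_k\rangle|\le2$. Together with (8), this gives $u_k^TQ_ku_k\le4m$. On the other hand,

$$\langle h_k,u_k\rangle=t^p\big(f_k-\ell_k(y_{m+1})\big)/\sigma_k\ge t^p/2-1\ge t^p/4 .$$

By the Cauchy–Schwarz inequality, for $T$ large,

$$\frac{\det Q_{k+1}}{\det Q_k}=1+h_k^TQ_k^{-1}h_k\ge\frac{t^{2p}}{64m}\ge t^{2(p-1)}.$$

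Since $\sigma_k\ge\bar e\,t^{-G}$, every eigenvalue of $Q_1^{-1}Q_{m+1}$ is at most

$$1+9nmL^2t^{2(p+1+G)}\le t^{2(p+2+G)}.$$

Comparing determinants gives $m(p-1)\le n(p+2+G)$. Since $G\le p^2$ and $p\ge5$, it follows that $m+1\le n(p+3)+1<3np$.

(ii) By (i), the failure occurs because (4) has no solution. As $x$ lies in the final box, $|\ell_k(x)|>t^{-p}\sigma_k$ for some $k$. Put $u=y_k-x$ and $\delta=t^{-p-2}$. From (8) and $e'\le\sigma_k\le t^{-p-3}$ we obtain, for $T$ large,

$$\delta\|u\|+M\|u\|^2+K\eta\le(3\sqrt n+9nM+K)\,t^{-p-1}\sigma_k\le t^{-p}\sigma_k/4. \tag{9}$$

By (5), $|\ell_k(x)+s(\alpha_k)|\le M\|u\|^2/2$. Hence $s(\alpha_k)\ge t^{-p}\sigma_k/2$. Since $f_k>0$, we also have $s(\alpha_k)\le L\|u\|\le t^2\sigma_k$. Thus $s(\alpha_k)$ lies in the stated interval.

Now let $\|a(\alpha')-a(\alpha_k)\|\le\delta$. By (3), $\phi(y_k,\alpha')\le\phi(y_k,\alpha_k)+K\eta$. Expanding both sides about $x$ and using (9) gives

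$$s(\alpha')\ge s(\alpha_k)-\delta\|u\|-M\|u\|^2-K\eta\ge s(\alpha_k)/2.$$

Hence $\alpha_k$ is $\delta$-exposed. □

## 3. A Stabilized Algorithm

We raise the level after a success and lower it after a failure. Lowering shortens all later steps, so the limit of the iterates lies in the box in which the failure occurred. Theorem 2.1(ii) can then be applied to every failure with the same point $x$, although the solutions need not be isolated.

When a failure occurs at a low level, we use a subgradient procedure $H(z,e)$ instead. It sets $y_1=z$ and, for $k=1,2,\dots$, calls at $y_k$ with tolerance $\beta_k=e/(2\sqrt k)$. If $f_k\le e/2$, it returns $(y_k,e/2)$. Otherwise it sets $y_{k+1}=y_k-\beta_kg_k$.

Step 2 below serves only to obtain finite convergence in the regular case. It combines the overshooting used in finitely convergent methods [6] with the perceptron update [15].

**Algorithm 2.**

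*Data:* $z_0\in\mathbb R^n$, $e_0\in(0,1]$, an integer $p\ge5$.

*Step 0:* Set $i=0$, $w=0$, $t_0=2^{p+1}$, $\gamma=1+1/p$.

*Step 1:* Set $r_i=t_ie_i$, $e'=e_it_i^{-p^2}$, $\eta=e't_i^{-p-1}$. Call at $z_i$ with tolerance $\eta$. If $f\le e'$, set $(z,e)=(z_i,e')$ and go to Step 5.

*Step 2:* Call at $y=z_i-r_iw/\|w\|$ with tolerance $\eta$, taking $y=z_i$ if $w=0$. If $f\le-e_i$, set $(z,e)=(y,e')$ and go to Step 5. Otherwise replace $w$ by $w+g$.

*Step 3:* Apply Algorithm 1 to $(z_i,e_i,t_i)$, obtaining $(z,e)$. If it succeeds, go to Step 5. If it fails and $t_i>\tau_i\triangleq t_0+\ln(1+i)$, set $t_{i+1}=t_i^{1/\gamma}$ and go to Step 6.

*Step 4:* Replace $(z,e)$ by $H(z,e)$, and do this $\lceil p^2\log_2t_i\rceil$ times in all.

*Step 5:* Set $t_{i+1}=t_i^\gamma$.

*Step 6:* Set $(z_{i+1},e_{i+1})=(z,e)$, increase $i$ by one and go to Step 1. □

Once $z_i$ is feasible, the test in Step 1 is always passed and $z_i$ no longer moves.

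A run is *bounded* if the points at which calls are made form a bounded set. We then let $\Omega$ be a closed ball containing their $e_0$-neighborhoods. From now on, constants may also depend on a number $K_1\ge\max\{1+K,\psi(z_0)/e_0\}$. They do not otherwise depend on the run or its limit.

Let $N(\varepsilon)$ be the number of calls made before the first index from which $\psi(z_i)\le\varepsilon$ always holds.

**Theorem 3.1.** Under Assumptions 1 and 2, every bounded run of Algorithm 2 has the following properties.

(i) Each iteration is finite, and $z_i\to z^*\in F$. For all large $i$ with $z_{i+1}\ne z_i$,

$$\|z_k-z^*\|\le\|z_i-z^*\|^2\quad\text{whenever }r_k\le r_i^5. \tag{10}$$

(ii) For all $\varepsilon$ below a positive constant,

$$N(\varepsilon)\le\Big(1+\frac{25}p\Big)\,nD\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

(iii) If the problem is analytic, then $N(\varepsilon)\le C\ln\ln(1/\varepsilon)$ for all $\varepsilon$ below a positive constant.

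(iv) If (7) holds at $z^*$, then Step 4 is entered finitely often, and there is an integer $l$ such that $r_{i+l}\le r_i^5$ for all large $i$. Thus the squaring in (10) takes at most $l(3np+2)$ calls.

(v) If $\psi(z^*)<0$ or $0\notin\Gamma(z^*)$, then $z_i=z^*$ for all large $i$.

*Proof.* (a) *Convergence.* Every new pair $(z,e)$ comes from a call with $f\le e$ and tolerance at most $e$. Hence all pairs satisfy $\psi(z)\le K_1e$. By Proposition A2, Step 4 makes at most $C\ln t_i$ calls. It moves $z$ by at most $Ce$, where $e$ is the value on entry.

Call an iteration *raising* if it passes through Step 5, and *lowering* otherwise. The levels belong to $\{t_0^{\gamma^j}\mid j=0,1,\dots\}$, and consecutive levels differ by a factor of at least 2. The sequence $e_i$ is nonincreasing, and a raising iteration has $e_{i+1}\le e_it_i^{-p^2}$. Therefore

$$r_{i+1}\le r_it_i^{-1/(p+1)}\le r_i/2,\qquad e_it_i^{p^3}\le t_0^{p^3}. \tag{11}$$

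By (8) and the bound for Step 4, $\|z_{i+1}-z_i\|\le Cr_i$. Thus $z_i$ converges to a point $z^*$, and

$$\|z_i-z^*\|\le Cr_i. \tag{12}$$

Since $\psi(z_i)\le K_1e_i\to0$, the limit is feasible.

(b) *The number of failures.* Enlarge $T$ so that $T\ge t_0^2$. By (11),

$$e_i\le t_i^{-2p^2}\quad\text{whenever }t_i\ge T. \tag{13}$$

Suppose that Algorithm 1 fails in iteration $i$ at a level $t\ge T$, with output $(z,e)$. Whether or not Step 4 follows, $\|z_{i+1}-z\|\le Ce$ and $r_{i+1}\le e\,t^{p/(p+1)}$. By (12), after a further enlargement of $T$,

$$\|z^*-z\|\le Ce\,t^{p/(p+1)}\le te .$$

Theorem 2.1(ii) now gives an element of $S(z^*,t^{-p-2})$ in $[e_it^{-p^2-p-1},\,e_it^2]$.

From one visit to level $t$ to the next, there is a raising iteration at level $t$ or $t^{1/\gamma}$. So $e_i$ decreases by a factor of at least $t^{p^2/2}$. If we keep every fourth failure at level $t$, successive slacks therefore have ratio at most $t^{-(p^2-p-3)}\le t^{-p-2}$. They form a chain. Hence the number $b(t)$ of failures at level $t$ satisfies

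$$b(t)\le4\nu(z^*,t^{-p-2})\le Ct^{(p+2)D},\qquad t\ge T. \tag{14}$$

Once $\tau_i\ge T^2$, levels below $T$ are always raised, and no lowering leads below $T$. So $t_i\ge T$ for all $i\ge i_1$, where $i_1$ is a constant. In particular, $b(t)\le i_1$ for $t<T$.

Between two raisings from level $t$ there is a lowering from level $t^\gamma$. Consequently

$$\#\{i\mid t_i=t\}\le1+b(t)+b(t^\gamma), \tag{15}$$

and $t_i\to\infty$.

(c) *Proof of (10).* Let $i\ge i_1$ and $z_{i+1}\ne z_i$. The test in Step 1 was not passed, so (13) gives

$$L\|z_i-z^*\|\ge\psi(z_i)>r_it_i^{-p^2-1}\ge r_i^2.$$

If $r_k\le r_i^5$ and $i$ is large, then (12) yields $\|z_k-z^*\|\le Cr_i^5\le r_i^4/L^2$. This proves (i).

(d) *Proof of (ii).* Put $\Lambda=\ln(K_1/\varepsilon)$, and let $I$ be the first index with $K_1e_I\le\varepsilon$. It suffices to count the calls in iterations $i<I$. By (11), $I=O(\Lambda)$, so $\tau_I=O(\ln\Lambda)$.

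Step 4 follows only failures at levels not exceeding $\tau_I$. By (14), its total cost is bounded by a power of $\ln\Lambda$. The other steps make at most $3np+2$ calls per iteration, so we may disregard iteration $I-1$.

Put $t_*=\Lambda^{1/((p+4)D)}$, which exceeds $T$ for small $\varepsilon$. Call an iteration *low* if $t_i\le t_*$, and *high* otherwise. By (14) and (15), the number of low iterations is $O(t_*^{\gamma(p+2)D})$. This is $o(\Lambda/\ln\Lambda)$, because $\gamma(p+2)<p+4$.

Let $G_i=\ln(e_i/e_{i+1})/\ln t_i$. The sum of $G_i$ over the high iterations $i<I-1$ is at most $\Lambda/\ln t_*$. A raising iteration has $G_i\ge p^2$, and lowerings never outnumber raisings. So the number of these high iterations is at most

$$\frac{2\Lambda}{p^2\ln t_*}+o(\Lambda/\ln\Lambda).$$

By Theorem 2.1(i), Steps 1–3 of a high iteration make at most $5n+nG_i/(p-1)$ calls. Adding these bounds,

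$$N(\varepsilon)\le\Big[(p+4)\Big(\frac1{p-1}+\frac{10}{p^2}\Big)+o(1)\Big]\,nD\,\frac{\Lambda}{\ln\Lambda}.$$

For $p\ge5$, the leading term in the brackets is strictly less than $1+25/p$. This proves (ii).

(e) *Proof of (iii).* By Lemma 2.1(iii), (14) and (15), each level is visited at most $C$ times. By (11), the levels visited before iteration $I$ are at most $t_0K_1/\varepsilon$. There are $O(\ln\Lambda)$ such levels, so $I=O(\ln\Lambda)$. The cost of Step 4 is at most $C\sum\ln t$, summed over levels $t\le\tau_I$, and this is $O(\ln\tau_I)$. Hence $N(\varepsilon)=O(\ln\Lambda)$.

(f) *Proof of (iv).* By (b) and Lemma 2.1(ii), a failure at $i\ge i_1$ implies $e_it_i^2\ge(t_i^{-p-2}/c)^{1/\theta}$. Put $\omega_i=\ln(1/e_i)/\ln t_i$. There is then a $\kappa$ such that $\omega_i\le\kappa$ at every such failure.

In every iteration $e_{i+1}\ge e_it_i^{-3p^2}$. A raising iteration therefore has

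$$\omega_{i+1}\le(\omega_i+3p^2)/\gamma\le\max\{\omega_i,3p^3\}.$$

A lowering iteration with $i\ge i_1$ has $\omega_{i+1}\le\gamma(\kappa+3p^2)$. So $\omega_i$ is bounded by some $\bar\omega>0$, and $t_i\ge r_i^{-1/\bar\omega}$.

By (11), $t_i$ grows at least geometrically and eventually exceeds $\tau_i$. Moreover, $r_{i+1}\le r_i^{1+c_1}$ with $c_1=1/((p+1)\bar\omega)$. Any $l$ with $(1+c_1)^l\ge5$ has the required property.

(g) *Proof of (v).* The case $\psi(z^*)<0$ is immediate. Let $\psi(z^*)=0$ and $0\notin\Gamma(z^*)$, and suppose that $z_i$ is not eventually constant. Then Step 2 is executed infinitely often.

For large $i$, passing the test in Step 2 would give $\psi(y)\le-e_i+K\eta\le0$, and the sequence would become constant. So all late executions have $f>-e_i$ and update $w$. Since $y\to z^*$, the selected indices accumulate only at maximizers of $\phi(z^*,\cdot)$. By separation, there are a unit vector $h$ and a $c_2>0$ with $\langle g,h\rangle\ge c_2$ for all late updates. Thus $\|w\|$ grows at least linearly in the number of updates.

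On the other hand, (5) gives $K_1e_i\ge f+r_i\langle g,w\rangle/\|w\|-Mr_i^2/2$. Hence

$$\|w+g\|-\|w\|\le\frac{\langle g,w\rangle}{\|w\|}+\frac{L^2}{2\|w\|}\le\frac{K_1+1}{t_i}+\frac{Mr_i}2+\frac{L^2}{2\|w\|}\to0 .$$

This contradicts linear growth. □

**Remark.** The estimates in (a) place every call within $Ce_0$ of $z_0$, where $C$ depends only on $n,p,L,M,K,K_1,\mu$. By induction on the calls, the run is bounded whenever these numbers are valid on the ball of radius $(C+1)e_0$ about $z_0$. This is so if they are valid on all of $\mathbb R^n$. It is also so if $z_0$ is close enough to a feasible point at which (6) holds, and $e_0\ge\psi(z_0)$ is small enough. In that case no regularity is needed elsewhere.

## 4. An Implementable Algorithm

Apart from the calls, Algorithm 2 only has to solve the systems (4). These have $n$ unknowns and at most $6np+2n$ linear inequalities. It remains to perform a call by a finite computation.

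If $\phi$ is Lipschitz in $\alpha$, uniformly for bounded $z$, then maximizing over a finite $\eta$-net of $A$ gives (3). In the interval case with $C^2$ data, a coarser mesh suffices.

**Algorithm 3.** Run Algorithm 2, performing each call of tolerance $\eta$ as follows. Divide every interval of $A$ into $\lceil\eta^{-1/2}\rceil$ equal parts. Maximize $\phi(y,\cdot)$ over the resulting mesh points, including the endpoints, and the isolated points of $A$. Evaluate $\nabla\phi$ at one maximizing point. □

**Theorem 4.1.** In the interval case, let $\phi$ be twice continuously differentiable and let Assumption 2 hold. Then every bounded run of Algorithm 3 has the following properties.

(i) All conclusions of Theorem 3.1 hold, with $D=1$.

(ii) Violation $\varepsilon$ is reached with $O(\varepsilon^{-1/2-1/p})$ evaluations of $\phi$ and $N(\varepsilon)$ evaluations of $\nabla\phi$.

(iii) If the hypotheses of [1] hold, then $z_i$ is feasible and constant for all large $i$.

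*Proof.* Assumption 1 holds. Since $\nabla\phi$ is Lipschitz in $\alpha$, we may take $D=1$. On a mesh of width $\Delta$, the piecewise linear interpolant of $\phi(y,\cdot)$ has error at most $\Delta^2\max|\phi_{\alpha\alpha}|/8$, and it attains its maximum at a mesh point. This gives (3), and hence (i).

For $i<I$ we have $e_i>\varepsilon/K_1$, and (11) gives $t_i\le t_0e_i^{-1/p^3}$. So the tolerances in Steps 1–3 are at least a constant multiple of $\varepsilon^{1+3/(2p)}$. The same is true in Step 4, where they are at least a constant multiple of $e_i\tau_I^{-3p^2}$. Each mesh therefore has $O(\varepsilon^{-1/2-3/(4p)})$ points. Multiplying by $N(\varepsilon)$ gives (ii).

For (iii), either $z^*$ is interior to $F$, and the claim is immediate, or linear independence gives $0\notin\Gamma(z^*)$. In the latter case Theorem 3.1(v) applies. □

For comparison, the mesh rule of [1] uses on the order of $\varepsilon^{-1/2}$ points in a step that reduces the error from $\varepsilon^{1/2}$ to $\varepsilon$.

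## 5. A Lower Bound

We now consider deterministic methods with two operations:

- An *evaluation* at $(z,\alpha)$ returns $\phi$ and all its derivatives there.
- A *maximization* at $y$ returns all exact maximizers of $\phi(y,\cdot)$, together with the values and all derivatives of $\phi$ at them.

Fix $B\ge1$. We allow at most $B^k$ evaluations between the $(k-1)$st and the $k$th maximization. A method that stops is regarded as repeating maximizations at its output. The proof uses a resisting oracle in the manner of [16], with smooth cutoffs added to hide information from the evaluations.

**Theorem 5.1.** For every such method there is a problem with the following properties. The set $A$ consists of $2n$ intervals, $\phi$ is $C^\infty$ and affine in $z$, $\|\nabla\phi\|\le2$, $F$ is a single point, and Assumption 2 holds everywhere with $\mu=n^{-1/2}$. The point $y_k$ of the $k$th maximization satisfies

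$$\psi(y_k)\ge\exp\big(-(1+o(1))\,k\ln k/n\big). \tag{16}$$

Consequently, violation $\varepsilon$ requires at least $(1-o(1))\,n\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ maximizations.

*Proof.* (a) *Form of the problem.* Let $V$ be the set of $2n$ signed coordinate vectors, and let $A=V\times[0,1]$. We construct boxes $P_0=[-1,1]^n\supset P_1\supset\cdots$ and smooth functions $1=\chi_0\ge\chi_1\ge\cdots\ge0$. With $h_k(v)=\max\{\langle v,x\rangle\mid x\in P_k\}$, define

$$\phi(z,(v,a))=(1+a)\big(\langle v,z\rangle-c_v(a)\big),$$

$$c_v(a)=h_0(v)-\sum_{k\ge1}\big(h_{k-1}(v)-h_k(v)\big)\chi_k(a). \tag{17}$$

Let $\phi_k$ be obtained by keeping only the first $k$ terms of the sum. Put $U_k=\{a\in[0,1]\mid\chi_k(a)=1\}$ and $a_k=\max U_k$. Let

$$\rho_k=\frac{\rho}{k\ln^2(k+2)},\qquad \zeta_k=\frac{(2B)^{-k}}{36},$$

where $\rho\in(0,1)$ is chosen so that $\sum\rho_k\le1/4$.

(b) *Round $k$.* Answer the evaluations preceding the $k$th maximization according to $\phi_{k-1}$. Let $Z_k$ consist of the values of $a$ used in these evaluations, together with $[a_{k-1}-\rho_{k-1},\infty)$ if $k>1$.

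By mollification, choose a smooth $\xi_k:\mathbb R\to[0,1]$ that vanishes within $\zeta_k$ of $Z_k$, equals 1 at distance more than $3\zeta_k$, and satisfies $|\xi_k^{(m)}|\le C_m\zeta_k^{-m}$. Set $\chi_k=\chi_{k-1}\xi_k$.

The measure of $U_{k-1}\setminus U_k$ is at most $\rho_{k-1}+9B^k\zeta_k$, where $\rho_0=0$. These losses sum to at most $1/2$. Hence the nested compact sets $U_k$ are nonempty.

Given $y_k$, let

$$d_k=\max\{\langle v,y_k-x\rangle\mid v\in V,\ x\in P_{k-1}\},$$

and let $v_k$ attain the maximum. Every side of $P_{k-1}$ has length at most $2d_k$. To obtain $P_k$, shrink the side parallel to $v_k$ by the factor $\rho_k/5$, keeping the end at which $\langle v_k,x\rangle$ is least. Shrink the other sides by the factor $1/\ln(k+2)$. Answer the maximization according to $\phi_k$.

(c) *Regularity.* The sides of $P_k$ are at most $2\prod_{j\le k}1/\ln(j+2)$, which decreases faster than any exponential. By Leibniz's rule, $|\chi_k^{(m)}|\le C'_m(k/\zeta_k)^m$. So (17) converges uniformly with all its derivatives.

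The boxes shrink to a point $x^*$. We have $c_v(a)\ge\langle v,x^*\rangle$, with equality for $a\in\bigcap U_k$. Hence

$$\|z-x^*\|_\infty\le\psi(z)\le2\|z-x^*\|_\infty .$$

At $z\ne x^*$, each maximizing gradient has the form $(1+a)v$ with $\langle v,z-x^*\rangle>0$. Its inner product with the sign vector of $z-x^*$ is at least 1. Therefore $\operatorname{dist}(0,\Gamma(z))\ge n^{-1/2}$.

(d) *Consistency.* The evaluations of round $k$ are correct for $\phi$, because every $\chi_j$ with $j\ge k$ vanishes near $Z_k$. For the maximization, note that

$$\phi_k(y_k,(v_k,a_k))\ge(1+a_k)(1-2\rho_k/5)\,d_k>(1+a_k-\rho_k)\,d_k .$$

For $a\le a_k-\rho_k$, both $\phi$ and $\phi_k$ are at most $(1+a_k-\rho_k)d_k$ at $y_k$. In a neighborhood of $\{a\ge a_k-\rho_k\}$, the two functions coincide. They therefore have the same maximizers at $y_k$, with the same values and derivatives there.

(e) *The estimate.* By (d), $\psi(y_k)\ge d_k/2\ge\frac14(\operatorname{vol}P_{k-1})^{1/n}$. Finally,

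$$\ln\operatorname{vol}P_{k-1}=n\ln2+\sum_{j<k}\big[\ln(\rho_j/5)-(n-1)\ln\ln(j+2)\big]=-(1+o(1))\,k\ln k,$$

which gives (16). □

With exact calls, Algorithm 2 is bounded on these problems by the Remark in §3, and $D=1$. Theorems 3.1(ii) and 5.1 thus identify $n$ as the best constant in the interval case.

A method may always add a maximization at each of its iterates. Hence (16) also shows that no deterministic method with a bounded number of maximizations and evaluations per iteration converges with order greater than one on all $C^\infty$ problems satisfying Assumption 2. Some further hypothesis, such as (7), is needed in Theorem 3.1(iv).

## 6. Conclusion

For bounded runs, the conditions of [1] on the maximizers and their gradients can be replaced by Assumption 2. The same algorithm then has three kinds of behavior. At a regular limit it becomes feasible after finitely many steps. On analytic problems it needs $O(\ln\ln(1/\varepsilon))$ maximizations. On general $C^2$ problems indexed by intervals, its count is within the factor $1+25/p$ of $n\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, which is optimal in the model of §5.

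For index sets of higher dimension, the upper and lower bounds differ by the factor $D\le n$, and this gap remains open. The constants in the analysis are large, and no claim is made about numerical performance. Since $K$ is unknown, the algorithm does not certify feasibility. If $K$ is known, any call with $f+K\eta\le0$ provides a certificate.

## Appendix

We call globally subanalytic sets and functions *definable*. They include compact subanalytic sets and the restrictions of analytic functions to such sets. We use the following facts [17].

1. Sets and functions described by first order formulas in definable data are definable.
2. In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
3. A definable real function of $\delta>0$ is at most $\delta^{-m}$ near 0, for some integer $m\ge1$.
4. (Łojasiewicz.) If $u$ and $v$ are continuous definable functions on a compact set, and $v$ vanishes wherever $u$ does, then $|v|\le c|u|^\theta$ for some $c,\theta>0$.

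The first assertion below is a standard pointwise estimate, related to the semismoothness of subanalytic functions [18]. Its constant need not be uniform in $x$. The second assertion supplies the uniformity needed for Theorem 3.1(iii).

**Proposition A1.** For an analytic problem, (7) holds at every $x$ with $\psi(x)=0$. Moreover, $\nu(x,\delta)$ is bounded for $x\in F\cap\Omega$ and $0<\delta\le1/4$.

*Proof.* The first assertion is Fact 4, applied to $s$ and the left side of (7).

By Fact 1, the family $S(x,\delta)$ is definable. By Fact 2, each member has at most $m_0$ components, for some $m_0$. Define

$$R(\delta)=\sup\big(\{1\}\cup\{s/s'\mid 0<s'\le s,\ [s',s]\subset S(x,\delta),\ x\in F\cap\Omega\}\big).$$

An interval in this definition with $s/s'\ge\delta^{-k}$ contains the chain $s,\delta s,\dots,\delta^ks$. Lemma 2.1(i) bounds the length of such a chain independently of $x$, so $R(\delta)$ is finite.

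The function $R$ is definable, so Fact 3 gives $R(\delta)\le\delta^{-m}$ for all $\delta$ below some $\delta_0$. For these $\delta$, one component contains at most $m+1$ terms of a chain. Hence $\nu(x,\delta)\le m_0(m+1)$. For $\delta\ge\delta_0$, use Lemma 2.1(i). □

The next proof uses the Moreau envelope argument of [14].

**Proposition A2.** Let Assumptions 1 and 2 hold, let $0<e\le e_0\le1$, and let $\psi(z)\le K_1e$. Suppose that $\Omega$ contains the $e_0$-neighborhoods of the points called by $H(z,e)$. Then $H(z,e)$ stops after at most $C$ calls, all within distance $Ce$ of $z$. The constant depends only on $L,M,K,K_1,\mu$.

*Proof.* Put $c=\min\{1/(2M),1/(8L^2)\}$ and $\lambda=ce$. Define

$$E(y)=\min\{\psi(x)+\|x-y\|^2/(2\lambda)\mid x\in\Omega\}.$$

Suppose that the $k$th call does not stop the procedure. Let $x_k$ attain $E(y_k)$, and put $d_k=\|x_k-y_k\|$. From $E(y_k)\le\psi(y_k)$ we get $d_k\le2\lambda L<e_0$, so $x_k$ is interior to $\Omega$. Also

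$$E(y_k)\ge\psi(x_k)\ge f_k-2\lambda L^2>e/4 .$$

The optimality condition for a maximum of smooth functions gives $(y_k-x_k)/\lambda\in\Gamma(x_k)$. Since $x_k$ is infeasible, $d_k\ge\lambda\mu$. By (5) and (3),

$$\langle g_k,x_k-y_k\rangle\le\psi(x_k)-f_k+\frac M2d_k^2\le K\beta_k-\frac{d_k^2}{2\lambda}+\frac M2d_k^2\le K\beta_k-\frac{\lambda\mu^2}4 .$$

Using $x_k$ as a trial point in $E(y_{k+1})$ gives

$$E(y_{k+1})\le E(y_k)-\mu^2\beta_k/4+(K+L^2)\beta_k^2/\lambda .$$

Suppose that the first $m+1$ calls do not stop the procedure. Summing over $k\le m$, and using $E(y_1)\le K_1e$ and $E(y_{m+1})>0$, we obtain

$$\frac{\mu^2\sqrt m}8\le K_1+\frac{(K+L^2)(1+\ln m)}{4c}.$$

This bounds $m$ by a constant. Each step has length at most $Le/2$, which gives the bound on the distance. □
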